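# How Many Contexts Does Misaligned Play Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarino and Ziegler (2022) characterize Rationality and Common Strong Belief in Rationality (RCSBR) when each player may reason within a type structure, or context, of her own. We ask how many different contexts it takes to explain an observed outcome. Our games are finite, with observable actions and no chance moves. With $n\ge2$ players, at most $w$ of whom move at once, every outcome that can be explained at all can be explained with $\min\{n,w+1\}$ contexts, and for all $n$ and $w$ some game needs that many. Under perfect information without relevant ties, we characterize the outcomes that need one context and those that need two. Deciding whether an outcome can be explained is NP-complete, and deciding whether it can be explained only by misalignment is DP-complete. Both statements hold for two-player games given with their strategic form, and for perfect-information trees without relevant ties. For such trees, both problems are solvable in polynomial time when the number of players is fixed.

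## 1 Introduction

### 1.1 Motivation & Results

An analyst watches Ann, Bob, and Carol play the game in Table 1. In each of three rounds, two players simultaneously choose *Stay* or *Exit*. The game goes on only if both stay. If it ends in a round, a mover who stayed gets $0$.

| Round | Movers | Payoffs if the game ends here |
|---|---|---|
| 1 | Bob, Carol | $1$ to Ann and to those who exit |
| 2 | Ann, Carol | $2$ to Bob and to those who exit |
| 3 | Ann, Bob | $3$ to Carol and to those who exit |
| Last move | Carol | *Take*: $(0,0,1)$; *Give*: $(4,4,0)$ |

*Table 1: A repeated stag hunt.*

The analyst sees everybody stay and Carol take. No type structure makes this outcome consistent with RCSBR, the formalization of forward induction due to Battigalli and Siniscalchi (2002). It can be explained, however, if contexts are misaligned as in Guarino and Ziegler (2022), henceforth GZ. In Ann's context, Bob and Carol exit in round 1. When they stay, she cannot rationalize their behavior and is free to expect *Give*. Bob's context does the same with round 2. In Carol's context, Ann and Bob exit in round 3.

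This explanation uses three contexts, and the analyst may wish for a more economical one. We show that there is none: no two of the players can share a context.

The question arises in every game. Proposition 2 of GZ obtains its predictions by building one type structure per player, and their characterization quantifies over the Full Strong Best-Reply Sets of Battigalli and Friedenberg (2012). We determine how far the number of type structures can be reduced, and how hard the characterization is to evaluate. Our games are finite, with observable actions and no chance moves. The *degree* of an outcome is the least number of distinct contexts that explain it.

First, the largest finite degree is governed by simultaneity. Among games with $n$ players of whom at most $w$ move at once, it is exactly $\min\{n,w+1\}$ (Proposition 2). One context per player is therefore unavoidable in general. Under perfect information, two contexts suffice for any number of players.

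Second, we compute the degree under perfect information without relevant ties (Proposition 3). An outcome has degree one exactly when every player can be deterred from deviating by a possibly random threat made of sequentially justifiable strategies. Any other outcome can be explained exactly when it is compatible with rationality and its path leaves the paths of degree-one outcomes at moves of two different players.

Third, deciding whether an outcome reveals misalignment is DP-complete, and so both NP-hard and coNP-hard (Proposition 4). This holds for two-player games with all strategies listed, and for perfect-information trees without relevant ties. For such trees with a fixed number of players, the problem is solvable in polynomial time.

### 1.2 Related Literature

The closest work is GZ, who exhibit an outcome of degree two in a two-player game. Player-specific type structures were suggested by Brandenburger and Friedenberg (2010). Piermont and Zuazo-Garin (2021) study forward induction under disagreement about payoff states. We know of no earlier work on the number of contexts or on the complexity of Full Strong Best-Reply Sets.

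For two-player perfect-information games without relevant ties, Battigalli and Friedenberg (2012) give one necessary and one sufficient condition for an outcome to be consistent with RCSBR in a common context. It is necessary that it be the outcome of a pure Nash equilibrium. It is sufficient that it be the outcome of a pure Nash equilibrium in sequentially justifiable strategies. Proposition 3 builds on their analysis and gives the exact condition. Example 3 shows that their sufficient condition is not necessary.

The idea that a surprised player is constrained only by her own rationality goes back to Reny (1992) and Ben-Porath (1997). Catonini (2020) studies the role of off-path restrictions in non-monotonic reasoning. Our test for justifiability (Lemma A.3) is a variant of arguments in Ben-Porath (1997) and of the value-based description of admissibility in Berwanger (2007). Our reductions follow the tradition of Gilboa and Zemel (1989). For the complexity of other non-equilibrium concepts, see Pauly (2009) and Fayaz-Bakhsh and Fazli (2026).

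### 1.3 Synopsis

Section 2 fixes the framework, and Section 3 defines the degree. Section 4 contains the sharp bound and the characterizations. Section 5 contains the complexity results, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Background Knowledge

### 2.1 Game-Theoretical Framework

A *game* is a finite tree of histories without chance moves, with a set $I$ of at least two players. At each nonterminal history, a nonempty set of *active* players choose simultaneously, each among at least two actions. Their choices are then observed by all. We write $\varnothing$ for the root, $H_i$ for the histories where $i$ is active, $Z$ for the terminal histories or *outcomes*, and $u_i:Z\to\mathbb R$ for payoffs.

The *width* of a game is the largest number of players active at one history. Games of width one have *perfect information*. Such a game has *no relevant ties* if $u_i(z)\neq u_i(z')$ whenever $z\neq z'$ and $i$ moves at their last common predecessor.

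A strategy $s_i$ *allows* a history $x$ if it makes $i$'s moves on the path to $x$. As in GZ, strategies are reduced: we ignore choices at histories that a strategy does not allow. Let $S_i$ be the set of strategies, $S_i(x)$ the set of those that allow $x$, and $S_{-i}(x):=\prod_{j\neq i}S_j(x)$. A set of profiles $F$ *reaches* $x$ if the play of one of its elements passes through $x$. Its set of outcomes is $\zeta(F)$.

### 2.2 Beliefs & Solution Concepts

The *conditioning events* of $i$ are the sets $S_{-i}(h)$ with $h\in H_i\cup\{\varnothing\}$. A *conditional probability system* (CPS) $\mu$ assigns to each such event $C$ a probability $\mu(\cdot|C)$ on $C$. It satisfies the chain rule $\mu(A|C)=\mu(A|B)\mu(B|C)$ whenever $A\subseteq B\subseteq C$ and $B,C$ are conditioning events. We abbreviate $\mu(\cdot|S_{-i}(h))$ to $\mu(\cdot|h)$. The CPS *strongly believes* $E\subseteq S_{-i}$ if $\mu(E|C)=1$ for every conditioning event $C$ that meets $E$.

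We write $s_i\in\rho_i(\mu)$ if, at every $h\in H_i$ that it allows, $s_i$ maximizes expected payoff under $\mu(\cdot|h)$ within $S_i(h)$. A strategy is *justifiable* if it lies in $\rho_i(\mu)$ for some CPS $\mu$. Let $J_i(z)$ be the set of justifiable strategies that allow $z$, and let $J_{-i}(z):=\prod_{j\ne i}J_j(z)$. An outcome $z$ is *justifiable* if every $J_i(z)$ is nonempty.

**Definition 1 (FSBRS).** A product set $F=\prod_iF_i$ is a *Full Strong Best-Reply Set* if every $s_i\in F_i$ has a *witness*: a CPS $\mu$ that strongly believes $F_{-i}$ and satisfies $s_i\in\rho_i(\mu)\subseteq F_i$. The family of nonempty FSBRSs is $\mathcal F$.

### 2.3 Separating Type Structures

Following GZ, we identify a type structure with a belief-closed set of belief hierarchies. We use type structures and RCSBR only through the next result.

**Theorem 1 (Battigalli and Friedenberg, 2012; for any number of players, GZ, Theorem 1).**

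1. *In every type structure, the strategy profiles consistent with RCSBR form an FSBRS, possibly empty.*
2. *Every $F\in\mathcal F$ arises in this way from a finite type structure.*

In GZ, a *state space* lists the *real* types of each player. A *separating type structure* for $i$ is a type structure $\mathfrak T_i$ that contains her real types. A strategy of $i$ is consistent with *real RCSBR* if, paired with one of her real types, it lies in the projection of the event RCSBR of $\mathfrak T_i$. We call $\mathfrak T_i$ her *context*.

## 3 Derived Objects

**Definition 2 (Degree).** A state space and a corresponding profile $(\mathfrak T_i)_{i\in I}$ *explain* $z$ if every player has a strategy that allows $z$ and is consistent with real RCSBR. The *degree* $\kappa(z)$ is the least number of distinct type structures in a profile that explains $z$, over all state spaces. If no profile explains $z$, then $\kappa(z):=\infty$.

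Thus $\kappa(z)=1$ means that a common context suffices, and $1<\kappa(z)<\infty$ means that $z$ reveals misalignment.

**Lemma 1.** *The degree of $z$ is the least number of members of $\mathcal F$ such that every player has, in at least one of them, a strategy that allows $z$.*

The next notion records who is the first to contradict a context.

**Definition 3 (First Deviators).** Let $F\in\mathcal F$ and $z\in Z$. If $z\in\zeta(F)$, put $D(F,z):=\emptyset$. Otherwise, let $y$ be the shortest history on the path to $z$ that $F$ does not reach, and put
$$D(F,z):=\{j\in I: F_j\cap S_j(y)=\emptyset\}.$$

In the second case, $D(F,z)$ is a nonempty set of players, all active at the immediate predecessor of $y$.

**Example 1 (Centipede).** In the running example of GZ, Ann chooses *Out*, with payoffs $(2,2)$, or *In*. Bob then chooses *Stop*, with $(1,1)$, or *Go*. Ann then chooses *Down*, with $(0,0)$, or *Across*, with $(3,3)$. GZ list the members of $\mathcal F$:
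$$\{\textit{In-Across}\}\times\{\textit{Go}\},\qquad\{\textit{Out}\}\times\{\textit{Stop}\},\qquad\{\textit{Out}\}\times\{\textit{Stop},\textit{Go}\}.$$
By Lemma 1, the outcome $(\textit{In},\textit{Stop})$ has degree two. Its first deviator is Bob in the first set and Ann in the other two.

## 4 Characterization

### 4.1 The Number of Contexts

A player who sees somebody else contradict her context first can go on to do anything rational. The main step of the next proof shows that a single enlargement of the context accommodates all such players at once.

**Proposition 1.** *If $z$ is not justifiable, then $\kappa(z)=\infty$. If $z$ is justifiable, then, with $\min\emptyset=\infty$,*
$$\kappa(z)=\min\Big\{k\ge1:\ \bigcap_{\ell=1}^kD(F^\ell,z)=\emptyset\ \text{ for some }F^1,\dots,F^k\in\mathcal F\Big\}.$$

Sets of first deviators are no larger than the width. This gives the upper bound in our main result.

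**Proposition 2.** *Let $n\ge2$ and $w\ge1$.*

1. *In every game with $n$ players and width at most $w$, every outcome of finite degree has degree at most $\min\{n,w+1\}$. Such an outcome can be explained with all but at most $w$ players sharing one context.*
2. *Some game with $n$ players and width at most $w$ has an outcome of degree exactly $\min\{n,w+1\}$.*

**Example 2 (Repeated Stag Hunt).** For $m\ge2$, the game $\Gamma_m$ has players and rounds numbered $1,\dots,m+1$. In round $k$, all players except $k$ simultaneously choose *Stay* or *Exit*. If somebody exits, the game ends: player $k$ and those who exit get $k$, and those who stay get $0$.

If nobody ever exits, player $m+1$ moves last. *Take* gives $1$ to her and $0$ to the others. *Give* gives $0$ to her and $m+2$ to the others.

The game has width $m$, and we prove that the outcome *Take* has degree $m+1$. Table 1 is $\Gamma_2$.

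### 4.2 Perfect Information

Say that $i$ *can be deterred at $z$* if there is a probability $\sigma$ on $J_{-i}(z)$ such that
$$u_i(s_i,\sigma)<u_i(z)\quad\text{for every } s_i\notin S_i(z).$$

**Proposition 3.** *Fix a perfect-information game without relevant ties and an outcome $z$.*

1. *$\kappa(z)=1$ if and only if every player can be deterred at $z$.*
2. *Suppose $\kappa(z)\neq1$. Then $\kappa(z)=2$ if $z$ is justifiable and there are two outcomes of degree one whose paths leave the path to $z$ at moves of two different players. Otherwise $\kappa(z)=\infty$.*

In particular, misalignment adds no outcome to such a game if only one outcome has degree one. The next example shows that random threats are needed in Part 1, even with two players and common interests.

**Example 3 (Random Threats).** Both players receive the same payoff. Ann chooses *Out* ($7$) or *In*. Bob then chooses *Quit* ($8$) or *Continue*. Ann then selects one of two subgames, in each of which Bob chooses *Stop* or *Go*, and after *Go* she chooses *Down* or *Across*.

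| Subgame | *Stop* | *Down* | *Across* |
|---|---|---|---|
| $L$ | 2 | 0 | 9 |
| $R$ | 3 | 1 | 10 |

It is justifiable for Bob to continue and choose *Go* in exactly one subgame. He expects that subgame and *Across*, and if surprised he expects *Down*. Against the even mixture of these two strategies, *In* gives Ann at most $6.5$. Hence *Out* is justifiable and has degree one.

However, every justifiable strategy of Bob either quits or chooses *Go* somewhere. Against each of them Ann can get at least $8$. So *Out* is not the outcome of any pure Nash equilibrium in justifiable strategies.

## 5 Testing for Misalignment

We now ask how hard it is to evaluate the characterization of GZ. The input is a game with rational payoffs and an outcome $z$. We consider two classes:

- **(A)** two-player games, given by the tree together with the reduced strategic form;
- **(B)** perfect-information games without relevant ties, given by the tree.

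In both classes, $\kappa(z)\in\{1,2,\infty\}$. Recall that DP consists of the intersections of a language in NP with a language in coNP.

**Proposition 4.** *In each of the classes (A) and (B):*

1. *deciding whether $\kappa(z)=1$ and deciding whether $\kappa(z)<\infty$ are both NP-complete;*
2. *deciding whether $\kappa(z)=2$ is DP-complete.*

*The lower bounds hold even if each player's payoffs are pairwise distinct and, in class (A), every play has at most three stages. In class (B) with any fixed number of players, $\kappa(z)$ can be computed in polynomial time.*

Unless NP = coNP, therefore, neither the claim that an outcome reveals misalignment nor its negation always has a short certificate.

The two reductions exploit different features. In class (A), each Boolean variable is a copy of Example 1. Strong belief prevents *In* and *Out* from coexisting in one FSBRS, so a context acts as a truth assignment. In class (B), Example 3 is extended to many opponents, and finding a random threat becomes a covering problem.

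## 6 Discussion

### 6.1 On Observable Actions

The bound $w+1$ needs actions to be observed. Let the movers in each round of $\Gamma_m$ move one after another, with their choices revealed only at the end of the round. Strategies, payoffs, and conditioning events are unchanged. So *Take* still has degree $m+1$, although only one player moves at a time.

### 6.2 On Elimination Procedures

In class (A), Strong Rationalizability is computed in polynomial time by iterated conditional dominance (Shimoji and Watson, 1998). In class (B), its outcome is the backward induction outcome (Battigalli, 1997). By Proposition 4, unless P = NP, no polynomial-time procedure yields the outcomes consistent with real RCSBR in either class. This is so whether or not contexts are required to be common.

### 6.3 On the Scope of the Results

The degree concerns outcomes, which are what the analyst observes. We do not claim the bound $w+1$ for entire strategy profiles. For general two-player games given by the tree alone, our lower bounds still apply, but we prove no matching upper bound.

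## Appendix A: Proofs

### A.1 Preliminaries

An action is *$\mu$-optimal* at $h\in H_i$ if it is chosen at $h$ by some strategy that maximizes expected payoff under $\mu(\cdot|h)$ within $S_i(h)$. This depends on $\mu$ only through $\mu(\cdot|h)$. The following fact is standard.

**Lemma A.1.** *$s_i\in\rho_i(\mu)$ if and only if $s_i$ chooses a $\mu$-optimal action at every $h\in H_i$ that it allows.*

*Proof.* Necessity is immediate. For sufficiency, argue backward. Let $s_i'$ be a maximizer at $h$ that agrees with $s_i$ at $h$. Let $h_1,\dots,h_r$ be the next histories of $i$ after this action. The events $S_{-i}(h_\ell)$ are disjoint, and on the rest of $S_{-i}(h)$ the two strategies give the same outcome. On each of these events that has positive probability, the conditional belief is $\mu(\cdot|h_\ell)$, against which $s_i$ is optimal by induction. So $s_i$ does at least as well as $s_i'$. ∎

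We build CPSs by gluing. Let $\nu$ be a CPS.

- If $\mu$ strongly believes $E$, let $\mu\triangleright_E\nu$ equal $\mu$ on conditioning events that meet $E$, and $\nu$ on the others.
- If $\sigma$ is a probability with support $E$, let $\sigma\triangleright\nu$ condition $\sigma$ on conditioning events that meet $E$, and equal $\nu$ on the others.

Both are CPSs. The chain rule for $B\subseteq C$ is inherited unless $C$ meets $E$ and $B$ does not, in which case both of its sides vanish. Gluing associates to the right. We write $\gamma(E)$ for the uniform probability on $E$, and identify a profile with its Dirac measure.

### A.2 Proofs for Sections 3 and 4

**Proof of Lemma 1.** Suppose a profile with $k$ distinct type structures explains $z$. By Theorem 1(1), these yield at most $k$ members of $\mathcal F$. Player $i$ has a strategy allowing $z$ in the one that comes from $\mathfrak T_i$.

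Conversely, take $k$ members of $\mathcal F$ as in the statement, and use Theorem 1(2) to choose a type structure for each. Assign to $i$ a structure whose FSBRS contains a strategy of hers allowing $z$. Declare real all of her types in that structure. The resulting state space and profile explain $z$. ∎

**Lemma A.2.** *For every $F\in\mathcal F$ there is $G\in\mathcal F$ with $F\subseteq G$, $\zeta(G)=\zeta(F)$, and the following property. If $i\notin D(F,z)$ and $J_i(z)\neq\emptyset$, then $G_i$ contains a strategy that allows $z$.*

*Proof.* Let $R$ be the set of histories reached by $F$. Say that $s_i$ *mimics* $f_i$ if, at every $h\in H_i\cap R$ allowed by $s_i$, the strategy $f_i$ allows $h$ and chooses the same action. Let $G_i$ be the set of justifiable strategies that mimic some element of $F_i$. Then $F\subseteq G$.

By induction along the path, a profile in $G$ has the same play as a profile in $F$ that it mimics. So $G$ reaches exactly $R$. Consequently:

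$(*)$ if some $s_i\in G_i$ allows $h$ and $h\notin R$, then $S_{-i}(h)$ does not meet $G_{-i}$.

*Step 1: $G$ is an FSBRS.* Let $s_i\in G_i$ mimic $f_i\in F_i$. Let $\mu$ be a witness for $f_i$, and let $s_i\in\rho_i(\nu)$. Put
$$\mu':=\mu\triangleright_{F_{-i}}\gamma(G_{-i})\triangleright\nu .$$
This CPS strongly believes $G_{-i}$. It equals $\mu$ at histories in $R$. By $(*)$, it equals $\nu$ at the other histories allowed by $s_i$. Lemma A.1 gives $s_i\in\rho_i(\mu')$.

Now let $s_i'\in\rho_i(\mu')$. Let $f_i'$ copy $s_i'$ at the histories in $H_i\cap R$ allowed by $s_i'$, and choose $\mu$-optimal actions elsewhere. Since $\mu'$ equals $\mu$ on $R$, Lemma A.1 gives $f_i'\in\rho_i(\mu)\subseteq F_i$. The strategy $s_i'$ is justifiable and mimics $f_i'$, so $s_i'\in G_i$. Thus $\mu'$ is a witness for $s_i$.

*Step 2: the stated property.* It is clear if $z\in\zeta(F)$. Otherwise, let $y$ be as in Definition 3. Since $i\notin D(F,z)$, some $f_i\in F_i$ allows $y$; let $\mu$ be a witness for it. Take $s_i^*\in\rho_i(\nu)$ allowing $z$, and put $\mu'':=\mu\triangleright_{F_{-i}}\nu$.

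The set $D(F,z)$ contains an opponent of $i$, so $S_{-i}(y)$ does not meet $F_{-i}$. Hence $\mu''$ equals $\nu$ from $y$ onward, while it equals $\mu$ on $R$. Define $s_i$ as follows:

- it copies $f_i$ at the histories in $R$ that $f_i$ allows;
- it copies $s_i^*$ on the path from $y$ to $z$;
- it chooses $\mu''$-optimal actions elsewhere.

By Lemma A.1, $s_i\in\rho_i(\mu'')$. It mimics $f_i$ and allows $z$. ∎

**Proof of Proposition 1.** All strategies in an FSBRS are justifiable, so Lemma 1 gives the first claim. Let $z$ be justifiable. If $F_i$ contains a strategy allowing $z$, then $i\notin D(F,z)$. Conversely, Lemma A.2 replaces $F$ by one FSBRS in which every $i\notin D(F,z)$ has such a strategy. The formula follows from Lemma 1. ∎

**Proof of Proposition 2.** *Part 1.* The bound $n$ is trivial. Let $\kappa(z)<\infty$, so that $z$ is justifiable, and take any $F\in\mathcal F$. By Lemma A.2, one FSBRS serves all players outside $D(F,z)$. There are at most $w$ other players, and by Lemma 1 each of them is served by some FSBRS. Assign contexts as in the proof of Lemma 1.

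*Part 2.* Put $m:=\min\{n-1,w\}$. Adding players who never move does not change degrees. So it suffices to find a game with $m+1$ players, width $m$, and an outcome of degree $m+1$. For $m=1$, use Example 1. For $m\ge2$, use $\Gamma_m$ and the outcome $z=\textit{Take}$.

*No member of $\mathcal F$ serves two players.* Let $k$ be the last round reached by $F\in\mathcal F$. Suppose some $i\neq k$ has a strategy in $F_i$ that allows round $k$ and stays there. In that round, its witness is concentrated on $F_{-i}$.

If $k\le m$, every profile in $F_{-i}$ that allows round $k$ has somebody exit there, since otherwise $F$ would reach round $k+1$. If $k=m+1$, either somebody exits or player $m+1$ takes, since *Give* is not justifiable. In both cases staying yields $0$ and exiting yields $k$, a contradiction. So only player $k$ can have a strategy in $F$ that allows $z$.

*Every player $k$ is served.* Let $f$ be the following profile. Every $i\neq k$ stays before round $k$ and exits in round $k$. Player $k$ always stays, and takes if $k=m+1$. Let $g$ be the profile in which everybody always stays and player $m+1$ gives. Give player $i$ the CPS $f_{-i}\triangleright g_{-i}\triangleright\nu$, with $\nu$ arbitrary. It strongly believes $\{f_{-i}\}$.

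In a round $\ell<k$, exiting yields $\ell$ and following $f_i$ yields $k$. In round $k$, each mover expects another mover to exit, because $m\ge2$, so exiting is strictly best. In a round $\ell>k$, player $k$ believes $g_{-k}$, so staying throughout yields $m+2>\ell$. Finally, *Take* is strictly best for player $m+1$.

Thus $f_i$ is the only sequential best reply for each $i$, and $\{f\}\in\mathcal F$. Since $f_k$ allows $z$, Lemma 1 gives $\kappa(z)=m+1$. ∎

**Proof of Proposition 3.** We first show that every $F\in\mathcal F$ has a single outcome. If not, take a longest history $h$ with two children reached by $F$, and let $i$ move at $h$. The two children lead to unique outcomes $z',z''$ of $F$. Take $s_i',s_i''\in F_i$ allowing the respective children. Against every profile in $F_{-i}\cap S_{-i}(h)$, they yield $z'$ and $z''$. Each is optimal at $h$ for a belief on this set, so $u_i(z')=u_i(z'')$. This is a relevant tie.

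*Part 1, necessity.* Let $\zeta(F)=\{z\}$, so that $F_j\subseteq J_j(z)$ for all $j$. Let $\mu$ be a witness for some strategy in $F_i$, and put $\sigma:=\mu(\cdot|\varnothing)$. At every history of $i$ on the path to $z$, her belief is $\sigma$ and her maximal expected payoff is $u_i(z)$.

Suppose $s_i\notin S_i(z)$ yields at least $u_i(z)$ against $\sigma$. Then the action by which it first leaves the path is $\mu$-optimal. By Lemma A.1, some element of $\rho_i(\mu)\subseteq F_i$ leaves the path, a contradiction.

*Part 1, sufficiency.* Let $\sigma_i$ deter $i$, and put $F:=\prod_jJ_j(z)$, which is nonempty. For $s_i\in F_i$, choose $\nu$ with $s_i\in\rho_i(\nu)$, and put $\mu:=\sigma_i\triangleright\gamma(F_{-i})\triangleright\nu$. This CPS strongly believes $F_{-i}$.

On the path to $z$, the belief is $\sigma_i$ and the only $\mu$-optimal action leads toward $z$. Hence $\rho_i(\mu)\subseteq J_i(z)$. Every other history allowed by $s_i$ follows an opponent's departure from the path, so $\mu$ equals $\nu$ there. By Lemma A.1, $s_i\in\rho_i(\mu)$. Thus $F\in\mathcal F$ and $\kappa(z)=1$.

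*Part 2.* The outcomes of members of $\mathcal F$ are those of degree one. If $\zeta(F)=\{z'\}$ with $z'\ne z$, then $D(F,z)$ consists of the player who moves where the two paths separate. A family of singletons has empty intersection exactly when two of them differ. Apply Proposition 1. ∎

### A.3 Proof of Proposition 4

We begin with a test for justifiability under perfect information. Let $v_j$ be $j$'s maxmin value. It equals $u_j$ at outcomes, the maximum over children at $j$'s histories, and the minimum over children elsewhere. If $s_j$ allows $x$, let $\beta_j(s_j,x)$ be $j$'s highest payoff among the outcomes that follow $x$ and are allowed by $s_j$.

**Lemma A.3.** *Under perfect information, $s_j$ is justifiable if and only if*
$$\beta_j(s_j,h)\ge v_j(h)\quad\text{at every }h\in H_j\text{ allowed by }s_j.\tag{1}$$

*Proof.* A strategy that is optimal at $h$ yields at least $v_j(h)$ and at most $\beta_j(s_j,h)$. This gives necessity.

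Assume (1). For each $x\in H_j$ allowed by $s_j$, choose an outcome $z(x)$ that attains $\beta_j(s_j,x)$. Let $\pi^x\in S_{-j}$ follow the path to $z(x)$, and everywhere else move to a child with the least $v_j$. Against $\pi^x$, leaving this path at a history $h\in H_j$ between $x$ and $z(x)$ yields at most
$$v_j(h)\le\beta_j(s_j,h)=u_j(z(x)).$$
So $s_j$ is optimal against $\pi^x$ at all such $h$, including $x$.

List these histories as $x_1,\dots,x_r$ in order of nondecreasing length. Put $\mu:=\pi^{x_1}\triangleright\cdots\triangleright\pi^{x_r}\triangleright\nu$, with $\nu$ arbitrary. At $h\in H_j$ allowed by $s_j$, the belief is the first $\pi^x$ in the list that allows $h$. Since $\pi^h$ allows $h$, the history $x$ is no longer than $h$. Both lie on the play of $(s_j,\pi^x)$, so $h$ lies between $x$ and $z(x)$. Hence $s_j\in\rho_j(\mu)$. ∎

#### Upper bounds

It suffices to place "$\kappa(z)=1$" and "$\kappa(z)<\infty$" in NP. Then "$\kappa(z)=2$" is in DP.

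*Class (A).* By Lemma 1, a certificate consists of one or two FSBRSs with their witnesses. We must show that witnesses of polynomial size exist.

If $S_{-i}(x)\subseteq S_{-i}(h)$, every move of an opponent on the path to $h$ is also on the path to $x$. Hence $S_{-i}(h)=S_{-i}(x')$ for some $x'$ on the path to $x$. So the conditioning events that contain a given one form a chain.

Fix a witness $\mu$. Call a conditioning event *basic* if it is $S_{-i}$, or if it has probability zero given the smallest conditioning event strictly containing it. Let $C^\circ$ be the smallest basic event containing $C$. Then $\mu(C|C^\circ)>0$, and $\mu(\cdot|C)$ is obtained by conditioning $\mu(\cdot|C^\circ)$.

Any probabilities on the basic events that have the same supports as under $\mu$ generate a CPS in the same way. Indeed, for $B\subseteq C$, either $B^\circ=C^\circ$ and the chain rule is Bayes' rule, or $B$ has probability zero given $C$.

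Require that these probabilities keep the supports and keep the ranking of $S_i(h)$ at every $h\in H_i$. This is a feasible system of polynomially many linear equations and strict inequalities, with coefficients of polynomial size. It has a rational solution of polynomial size (Schrijver, 1986), and any solution gives a witness.

*Class (B).* Fix $i$, $z$, and a nonempty $Q\subseteq J_{-i}(z)$. By the minimax theorem, no probability on $Q$ deters $i$ if and only if some mixture of strategies outside $S_i(z)$ yields at least $u_i(z)$ against every element of $Q$.

Let $r(x)$ be the probability that the mixture allows $x$, as in the sequence form of von Stengel (1996). The condition becomes the feasibility of the following linear system:

- $r\ge0$, $r(\varnothing)=1$, and $r(z)=0$;
- at histories of $i$, $r$ is the sum of its values at the children, and at other histories it equals its value at each child;
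- for every $s_{-i}\in Q$,
$$\sum_{z'\in Z:\ s_{-i}\in S_{-i}(z')}r(z')\,u_i(z')\ \ge\ u_i(z).\tag{2}$$

Payoffs against $\sigma$ depend only on the vector $(\sigma(S_{-i}(z')))_{z'\in Z}$. By Carathéodory's theorem, a player who can be deterred can be deterred on a set $Q$ of at most $|Z|+1$ profiles. Such a set is a certificate, checked by Lemma A.3 and linear programming. Proposition 3 now gives both memberships in NP.

*Class (B) with $|I|$ fixed.* Take $Q=J_{-i}(z)$. Feasibility of a rational system whose inequalities have polynomial size can be decided in polynomial time, given a polynomial-time separation routine (Grötschel, Lovász, and Schrijver, 1988). So it suffices to minimize the left side of (2) over $J_{-i}(z)$.

Call a profile of the opponents in the subgame at $x$ *valid* if it satisfies (1) there and, when $x$ precedes $z$, allows $z$. Its *weight* is the sum of $r(z')u_i(z')$ over the outcomes of the subgame that it allows. Its *label* is $(\beta_j(s_j,x))_{j\ne i}$. Working backward, we find a valid profile of least weight for each attainable label.

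- At a history of $i$, choose a valid profile for each child. Weights add, and the label is the coordinatewise maximum.
- At a history $x$ of an opponent $j$, choose a valid profile for each child and select one child, which must lead toward $z$ if $x$ precedes $z$. The weight and the $j$th coordinate come from the selected child. The other coordinates are maxima over all children. Keep only labels whose $j$th coordinate is at least $v_j(x)$.

In the second case, $j$'s strategies in the unselected subgames are discarded. Including them restricts nothing, since she has a justifiable strategy in every subgame.

There are at most $|Z|^{|I|-1}$ labels, and children can be merged one at a time. So the computation is polynomial, and it also detects whether $J_{-i}(z)$ is empty. We can therefore list the justifiable outcomes and those of degree one, and apply Proposition 3.

#### Lower bounds

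Let $\varphi_1,\varphi_2$ be formulas in conjunctive normal form on disjoint variables, each with at least one clause and no empty clause. Deciding whether $\varphi_1$ is satisfiable and $\varphi_2$ is not is DP-complete (Papadimitriou and Yannakakis, 1984). All the lower bounds follow if, in each class, we construct in polynomial time a game and an outcome $z^*$ with
$$\kappa(z^*)=\begin{cases}1&\text{if both formulas are satisfiable,}\\2&\text{if }\varphi_1\text{ is satisfiable and }\varphi_2\text{ is not,}\\ \infty&\text{if }\varphi_1\text{ is not satisfiable.}\end{cases}\tag{3}$$

**Class (A).** Take a new variable $y$. Put $\varphi:=\varphi_1\wedge y$, and obtain $\psi$ by adding $\neg y$ to every clause of $\varphi_2$. Then $\psi$ is satisfiable, and $\varphi$ is satisfiable exactly when $\varphi_1$ is. Moreover, $\varphi\wedge\psi$ is satisfiable exactly when both $\varphi_1$ and $\varphi_2$ are. Let $M$ be the total number of clauses of $\varphi$ and $\psi$.

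Ann and Bob first choose simultaneously among the actions in Table 2. There $x$ ranges over variables, $C$ over clauses, and $\chi$ over $\{\varphi,\psi\}$. We identify $\textit{In}_x$ with the literal $x$ and $\textit{Out}_x$ with $\neg x$. After $(\textit{In}_x,b_x)$, play continues as it does after *In* in Example 1, with the same payoffs. After any other pair the game ends.

| Player | Action | Special payoffs | Otherwise |
|---|---|---|---|
| Ann | $\textit{In}_x$ | play continues against $b_x$ | $-4$ |
| Ann | $\textit{Out}_x$ | $2$ against $b_x$ | $-5$ |
| Ann | $d_C$ | $-2M$ against $b_C$; $1$ against $e_C$, and against $b_{C'}$ for other clauses $C'$ of the same formula | $-4$ |
| Ann | $a_\chi$ | $0$ against $b_C$ for $C\in\chi$ | $-5$ |
| Bob | $b_x$ | play continues against $\textit{In}_x$; $2$ against $\textit{Out}_x$ | $-4$ |
| Bob | $e_C$ | $1$ against $d_C$ | $-4$ |
| Bob | $b_C$ | $0$ against $d_C$ and against the literals of $C$ | $-5$ |
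| Bob | $b_\psi$ | $0$ against $a_\psi$ | $-5$ |

*Table 2: First-stage actions and payoffs.*

Each player has linearly many reduced strategies. Put $z^*:=(a_\varphi,b_\psi)$.

*From FSBRSs to assignments.* Let $F=F_a\times F_b\in\mathcal F$. The strategy $\textit{In}_x\textit{-Down}$ is not justifiable. If $\textit{In}_x\textit{-Across}\in F_a$, then strong belief makes Bob expect *Across* after $(\textit{In}_x,b_x)$, so $b_x\textit{-Stop}\notin F_b$. Against every other strategy of Bob, $\textit{In}_x\textit{-Across}$ is strictly better than $\textit{Out}_x$. So $\textit{Out}_x\notin F_a$.

Hence some assignment $\alpha$ makes true all the literals played in $F_a$. Initial beliefs are concentrated on $F$, which gives three implications.

- The action $e_C$ is strictly better than $b_C$ except against the literals of $C$. So $b_C\in F_b$ implies that $\alpha$ satisfies $C$.
- For $C\in\chi$, the action $d_C$ is strictly better than $a_\chi$ except against $b_C$. So $a_\chi\in F_a$ implies that $\alpha$ satisfies $\chi$.
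- Every $e_C$ is strictly better than $b_\psi$ except against $a_\psi$. So $b_\psi\in F_b$ implies that $\alpha$ satisfies $\psi$.

*From assignments to FSBRSs.* Given $\alpha$, let $F$ consist of the strategies in Table 3.

| Included when | Strategy | Initial belief $\sigma$ |
|---|---|---|
| $x$ is true | $\textit{In}_x\textit{-Across}$ | $b_x\textit{-Go}$ |
| $x$ is true | $b_x\textit{-Go}$ | $\textit{In}_x\textit{-Across}$ |
| $x$ is false | $\textit{Out}_x$ | $b_x\textit{-Stop}$ |
| $x$ is false | $b_x\textit{-Stop}$ | $\textit{Out}_x$ |
| always | $d_C$ | $e_C$ |
| always | $e_C$ | $d_C$ |
| $C$ is true | $b_C$ | $\frac12$ on $d_C$, $\frac12$ on a true literal of $C$ as played in $F_a$ |
| $\chi$ is true | $a_\chi$ | uniform on $\{b_C:C\in\chi\}$ |
| $\psi$ is true | $b_\psi$ | $a_\psi$ |

*Table 3: The FSBRS of an assignment.*

Use the CPS $\sigma\triangleright\gamma(F_{-i})\triangleright\nu$. For Ann, $\nu$ is arbitrary. For Bob, $\nu$ expects *Down* after every $(\textit{In}_x,b_x)$.

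In each row, the listed first action is strictly best against $\sigma$. For point beliefs this can be read off Table 2. In the row of $b_C$, that action yields $0$, each $b_x$ yields at most $(3-4)/2$, and the remaining actions yield at most $(1-4)/2$. In the row of $a_\chi$, that action yields $0$. There $d_C$ with $C\in\chi$ yields $(|\chi|-1-2M)/|\chi|<-1$, and the remaining actions yield at most $-4$.

Later moves are strictly optimal too. In particular, if $x$ is false, then $\textit{In}_x$ contradicts $F_a$, so Bob expects *Down* and stops. Each CPS thus has a unique sequential best reply and strongly believes $F_{-i}$. Hence $F\in\mathcal F$.

We conclude that $a_\varphi$ lies in a member of $\mathcal F$ exactly when $\varphi$ is satisfiable, and likewise for $b_\psi$ and $\psi$. They lie in the same member exactly when $\varphi\wedge\psi$ is satisfiable. Lemma 1 gives (3). Every comparison above has slack at least $1/2$, so perturbing payoffs by less than $1/4$ removes all ties without affecting the proof.

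**Class (B).** By adding unused variables, assume that each formula has $q-1$ variables. Given such a formula $\varphi$ on $x_1,\dots,x_{q-1}$, add a variable $x_q$, and let $V$ be the set of all $2q$ literals. Let the family $\mathcal E$ consist of:

- the pairs $\{x_k,\neg x_k\}$ for $k\le q$;
- for each clause $C$, the set $C\cup\{x_q\}$ and the set of negations of its elements.

A *transversal* is a subset of $V$ that meets every member of $\mathcal E$. It has at least $q$ elements. One with exactly $q$ elements is an assignment that gives every $C\cup\{x_q\}$ a true and a false literal. Its complement is then a transversal too, and one of the two makes $x_q$ false and so satisfies $\varphi$. Conversely, a satisfying assignment with $x_q$ false is such a transversal. Therefore:

$(\dagger)$ if $\varphi$ is satisfiable, $V$ splits into two transversals; otherwise every transversal has at least $q+1$ elements.

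The subgame $G(\varphi)$ is played by a *chooser* and one new player for each $E\in\mathcal E$. All payoffs not specified below are $0$.

1. The players $E$ in turn choose *Quit* or *Continue*. A *Quit* ends the game, with $2$ for that player and $3$ for the chooser.
2. If all continue, the chooser selects $\ell\in V$.
3. The players $E$ with $\ell\in E$ in turn choose *Stop* or *Go*. If all stop, the game ends with $1$ for the chooser and for every player in $\mathcal E$.
4. At the first *Go*, by $E$ say, the chooser ends the game with *Down* or *Across*. *Across* gives $3$ to the chooser and to $E$.

Put $\varepsilon:=1/(4q)$ and $c:=2+2\varepsilon$. In the full game, players $1,2,3,4$ in turn either *Pass* or *Enter* a subgame $G_i$. Player $i$ gets $c$ at every outcome that follows her *Pass*. Let $z^*$ be the outcome at which all four pass.

The subgames $G_1$ and $G_4$ are $G(\varphi_1)$ and $G(\varphi_2)$, with choosers $1$ and $4$. For $i=2,3$, the subgame $G_i$ is the part of Example 1 after *In*, with $i$ as Ann and a new partner as Bob. Apart from $i$, the players of $G_i$ move nowhere else. Finally, add distinct amounts in $[0,\varepsilon)$, of polynomial size, to each player's payoffs. This removes all ties.

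*Claim.* Let $z$ be a justifiable outcome that follows the *Pass* of player $i$. If $i\in\{2,3\}$, then $i$ can be deterred at $z$. If $i\in\{1,4\}$, she can be deterred at $z$ exactly when the formula of $G_i$ is satisfiable.

Her only deviations enter $G_i$, and every strategy of the other players of $G_i$ allows $z$. Also $c\le u_i(z)<c+\varepsilon$. For $i\in\{2,3\}$, the partner's *Stop* is justifiable and holds $i$ below $1+\varepsilon$. Now let $i\in\{1,4\}$.

Suppose the formula is satisfiable. For a transversal $L$, let $s^L_E$ continue and then choose *Go* exactly after the literals in $L\cap E$. This strategy satisfies (1). At its first history and wherever it chooses *Go*, we have $\beta_E\ge3>v_E$, since the chooser can always play *Down*. Wherever it stops, $\beta_E\ge1$, the value after *Go* is below $\varepsilon$, and the value after *Stop* is at most $\beta_E$.

Split $V$ into transversals $L,L'$, and mix the profiles $s^L$ and $s^{L'}$ evenly. Whichever literal the chooser selects, all stop with probability $1/2$. So entering yields less than $2+\varepsilon<c$, and $i$ is deterred.

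Suppose the formula is not satisfiable. By (1), a justifiable strategy of $E$ that continues must choose *Go* after some literal in $E$. For a profile $s$ of justifiable strategies, put $L(s):=V$ if somebody quits. Otherwise, let $L(s)$ be the set of literals after which somebody chooses *Go*. In both cases $L(s)$ is a transversal.

By $(\dagger)$ and averaging, for any probability on such profiles, some literal $\ell$ lies in $L(s)$ with probability at least $(q+1)/(2q)$. Entering, selecting $\ell$, and always playing *Across* yields at least
$$1+2\cdot\frac{q+1}{2q}=2+4\varepsilon>c+\varepsilon .$$
So $i$ cannot be deterred. This proves the Claim.

It remains to verify (3). Each of the four players has maxmin value below $1+\varepsilon$ in her subgame. So *Pass* is justifiable by Lemma A.3, and $z^*$ is justifiable.

Suppose $\varphi_1$ is not satisfiable. By the Claim and Proposition 3(1), no outcome of degree one follows the *Pass* of player $1$. All outcomes of degree one then leave the path to $z^*$ at her move, and Proposition 3(2) gives $\kappa(z^*)=\infty$.

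Suppose $\varphi_1$ is satisfiable. For $i=2,3$, let $z^i$ be the outcome *Across* of $G_i$. It is the unique best outcome of both $i$ and her partner. So it is justifiable, and both of them can be deterred at it. The earlier players can be deterred by the Claim, and the remaining players do not move on its path. Hence $\kappa(z^2)=\kappa(z^3)=1$.

These two outcomes leave the path to $z^*$ at moves of different players, so $\kappa(z^*)\le2$. By the Claim and Proposition 3(1), $\kappa(z^*)=1$ exactly when $\varphi_2$ is also satisfiable. This proves (3). ∎
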